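\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{eg}{Example}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{H}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}_2}
\newcommand{\HF}{\mathcal{H}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of the Risk Bound for Kernel Density Estimation
on Symmetric Spaces of Non-Compact Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

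\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Asta's bound on the $L_2$-risk of a kernel density estimator on a symmetric space of non-compact type.
The variance is controlled by applying the Plancherel identity to the indicator of one small ball, with no estimate of the Harish-Chandra $c$-function.
The published statement of the bound lacks two hypotheses and is false without them.
We show that both are necessary and prove the bound under them, with explicit constants.
The same proof covers the estimator with a frequency cutoff.
\end{abstract}

\tableofcontents

\section{Introduction}

Many observations take their values in a curved space.
Electrical impedances, for instance, are points of the hyperbolic plane \cite{HKKM}, and covariance matrices normalized to have determinant one are points of $\mathbb{SL}_p/\mathbb{SO}_p$.
Both spaces are symmetric of non-compact type.
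A density estimator on such a space is naturally judged by its mean squared error, integrated against the Riemannian volume.

Fourier methods suit this loss.
Their use on Euclidean space is classical \cite{WL,Tsybakov}, and Hendriks \cite{Hendriks} carried them to compact manifolds.
Cleanthous et al.\ \cite{CGKPP} treat spaces with the volume doubling property, which the spaces above do not have.
Huckemann et al.\ \cite{HKKM} used the Helgason-Fourier transform for deconvolution on the hyperbolic plane.
Building on that work, Asta \cite{Asta-early,Asta} defined a kernel density estimator (KDE) $\hat f$ on every symmetric space $\X$ of non-compact type; lower bounds are the subject of the sequel \cite{Asta-lower}.
The main theorem of \cite{Asta} is the inequality
\begin{equation}
  \label{eqn:main}
  \E\|\hat f-f\|^2\leqslant C_1Q\rho^{2\alpha}h^{2\alpha}+K_1QT^{-2\alpha}+K_2n^{-1}e^{-2(h\rho)^\beta/\gamma}T^{d}.
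\end{equation}
Here $d=\dim\X$, $\rho$ is a constant attached to $\X$, $n$ is the sample size, $h$ is the bandwidth, $\alpha$ and $Q$ describe a Sobolev ball containing the density $f$, $\beta$ and $\gamma$ describe the kernel, and $T$ is a free parameter.
The rate $n^{-2\alpha/(2\alpha+d)}$ follows.

The existing argument bounds the variance by a product of two integrals.
One is an integral over frequencies.
It needs a growth estimate for the Harish-Chandra $c$-function, which rests on the Gindikin-Karpelevich product formula.
The other is an integral of an exponential moment of $f$ over the boundary of $\X$, and needs a separate justification.

This paper replaces both by one observation.
On a ball of radius $1/(2R)$ about $x$, a plane wave of frequency at most $R$ stays close to its value at $x$.
The Plancherel identity for the indicator of the ball therefore bounds the total energy of these waves at $x$ [Lemma \ref{lem:ball}].
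The inequality \eqref{eqn:main} is then a few lines away [Theorem \ref{thm:upper}].
From harmonic analysis we use only that the transform is an isometry for \emph{some} measure on frequencies, a fact already needed to define the estimator.
We never need to know which measure it is.

The statement itself requires a correction.
In \cite{Asta}, \eqref{eqn:main} is asserted for all $T>0$, for an estimator that does not involve $T$, and with no condition on the order of the kernel.
In that form it is false: if $f,n,T$ are fixed and $h\to0$, the right side stays bounded and the left side does not.
One needs $T$ to be at least a multiple of $1/h$, and the kernel to have order $\alpha$.
We prove that \eqref{eqn:main} forces both conditions [Proposition \ref{prop:necessary}], so nothing true is lost by assuming them.
The earlier version \cite{Asta-early} has an order condition and uses $T$ as a frequency cutoff, and our proof covers that estimator as well.

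The ingredients have precedents.
The statistical step is the Euclidean one \cite[\S1.3]{Tsybakov}.
Lemma \ref{lem:ball} bounds the diagonal of the spectral function of the Laplacian.
Judge and Lyons \cite[Theorem 1.4]{JL} prove such a bound, with a better constant, on all homogeneous spaces by means of a gradient estimate for a spectral embedding, and they integrate it to bound heat kernels much as we do to bound the variance.
Our proof of the lemma instead borrows a device from Sturm-Liouville theory, where Parseval's identity is applied to the indicator of a short interval \cite[Chapter 2]{LS}.

\section{Preliminaries}
We review the Euclidean calculation, set up the geometry and the transform, and state the results.
All proofs are in Section \ref{sec:proofs}.

\subsection{Kernel Density Estimation}
On $\R$, the Fourier transform of a KDE is $m\hat\phi$, where $\hat\phi(t)=n^{-1}\sum_je^{itX_j}$ and $m$ is the transform of the rescaled kernel.
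Since $\hat\phi$ is an average of independent terms with a common mean $\phi$,
\[
  \E|m\hat\phi-\phi|^2=n^{-1}|m|^2\operatorname{Var}(e^{itX_1})+|m-1|^2|\phi|^2 .
\]
Integration over $t$ gives the risk \cite{WL}.
The same identity is available on a symmetric space.
The difficulty there is that the plane waves are unbounded and the measure on frequencies is no longer Lebesgue measure.

\subsection{Symmetric spaces}
Let $\X=\G/\K$, where $\G$ is a non-compact connected semisimple Lie group with finite center and $\K$ is a maximal compact subgroup.
The metric comes from the Killing form, scaled in any way on each simple factor.
Write $o=e\K$, $d=\dim\X$, and $\|\cdot\|$ for the norm of $L_2(\X)$ with respect to the volume measure $dx$.

Fix an Iwasawa decomposition $\G=\N\A\K$.
The Abelian group $\A$ normalizes $\N$, the group $\N\A$ acts simply transitively on $\X$, and the orbits $\A o$ and $\N o$ are orthogonal at $o$.
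Give the Lie algebra $\fa$ of $\A$ the inner product of the tangent space to $\A o$ at $o$.
Define $a:\X\to\fa$ by $x\in\N\exp(a(x))o$.

\begin{lem}
  \label{lem:lip}
  For all $x,y\in\X$, $|a(x)-a(y)|\leqslant\dist(x,y)$.
\end{lem}

Let $\rho_{\X}\in\fa^*$ be half the sum of the positive restricted roots, counted with multiplicity, and let $\rho=|\rho_{\X}|>0$.
All balls of radius $r$ have the same volume $v(r)$.
The ratio $r^d/v(r)$ is continuous and has a finite limit as $r\to0$, so
\[
  C_{\X}=2^{d+2}\sup_{0<r\leqslant1/(2\rho)}\frac{r^d}{v(r)}<\infty .
\]

\begin{eg}
  \label{eg:H2}
  On the upper halfplane $\HH$ of curvature $-1$, we have $a(z)=\log\operatorname{Im}z$, $\rho=1/2$ and $v(r)=4\pi\sinh^2(r/2)$.
  Hence $C_{\HH}=16/\pi$.
\end{eg}

\subsection{Helgason-Fourier Analysis}
Let $\M$ be the centralizer of $\A$ in $\K$, and let $\B=\K/\M$.
For $\lambda\in\fa^*$ put $s=\rho_{\X}+i\lambda$, so that
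\[
  |s|=(\rho^2+|\lambda|^2)^{1/2}\geqslant\rho .
\]
With the sign conventions of \cite{Helgason}, the plane waves at $x\in\X$ and the transform of $u\in C_c^\infty(\X)$ are the following functions on $\fa^*\times\B$:
\begin{equation}
  \label{eqn:transform}
  e_x(\lambda,k\M)=e^{\bar s(a(k^{-1}x))},\qquad \HF u=\int_{\X}u(x)\,e_x\,dx .
\end{equation}
The Plancherel theorem \cite[Chapter III, \S1]{Helgason} provides a $\sigma$-finite measure $\tau$ on $\fa^*\times\B$ for which $\HF$ extends to an isometry of $L_2(\X)$ into $L_2(\tau)$:
\begin{equation}
  \label{eqn:plancherel}
  \int|\HF u|^2\,d\tau=\|u\|^2 .
\end{equation}
Approximation inside a fixed compact set shows that \eqref{eqn:transform} remains valid for compactly supported $u\in L_2(\X)$.
The inverse transform $\HF^{-1}\psi(x)=\int\psi\,\overline{e_x}\,d\tau$ is the adjoint of $\HF$.
It is thus defined on all of $L_2(\tau)$, has norm one, and satisfies $\HF^{-1}\HF u=u$.

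The transform turns the operator $-\Delta$ into multiplication by $|s|^2$.
Accordingly one sets $\|\Delta^{\alpha/2}f\|^2=\int|s|^{2\alpha}|\HF f|^2d\tau$ and defines the Sobolev ball
\[
  \mathcal{F}_\alpha(Q)=\{f\in L_2(\X):\|\Delta^{\alpha/2}f\|^2\leqslant Q\}.
\]

The following estimate takes the place of the bound on the $c$-function.

\begin{lem}
  \label{lem:ball}
  For all $x\in\X$ and $R>0$, $\displaystyle\int_{|s|\leqslant R}|e_x|^2\,d\tau\leqslant C_{\X}R^d$.
\end{lem}

We also record three standard facts; see \cite[Chapter III, \S1]{Helgason} and \cite[Chapter IV]{Helgason-GGA} for the first two, and \cite{Grigoryan} for the heat semigroup.
They are used for the examples and for Proposition \ref{prop:necessary}, but not for Theorem \ref{thm:upper}.
\begin{itemize}
  \item[(F1)] $\HF$ maps the left-$\K$-invariant $u\in L_2(\X)$ onto the Weyl-invariant functions of $\lambda$ in $L_2(\tau)$.
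  For such $u$ and $g\in\G$, the translate $x\mapsto u(g^{-1}x)$ has transform $e_{go}\HF u$.
  \item[(F2)] If $m(\lambda)$ is bounded and Weyl-invariant, the operator $\HF^{-1}m\HF$ on $L_2(\X)$ has norm $\operatorname{ess\,sup}|m|$.
  \item[(F3)] The heat operator $e^{t\Delta}$, which multiplies transforms by $e^{-t|s|^2}$, sends densities to densities.
\end{itemize}

\subsection{$\G$-kernel density estimation}
Let $X_1,\ldots,X_n$ be independent with density $f$.
A measurable function $m$ on $\fa^*$ that decays fast enough determines the estimator
\[
  \hat f=\HF^{-1}[m\hat\phi],\qquad \hat\phi=\frac1n\sum_{j=1}^ne_{X_j}.
\]
At bandwidth $h>0$ we take $m$ to be a function $m_h$, or a truncation of it, that satisfies a smoothness condition and an order condition almost everywhere:
\begin{align}
  |m_h|&\leqslant C_3e^{-(h|s|)^\beta/\gamma},\tag{S}\label{eqn:S}\\
  |m_h-1|&\leqslant A(\rho h|s|)^\alpha.\tag{O}\label{eqn:O}
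\end{align}
All the constants are positive.
The factor $\rho$ in \eqref{eqn:O} is a normalization chosen to match \eqref{eqn:main}.

In \cite{Asta}, a left-$\K$-invariant kernel $K\in L_2(\X)$ is called \emph{$(\beta,\gamma)$-smooth} when $|\HF K|$ lies between $C_2e^{-|s|^\beta/\gamma}$ and $C_3e^{-|s|^\beta/\gamma}$ for some $C_2,C_3>0$.
The KDE of that paper is $\hat f$ with
\begin{equation}
  \label{eqn:scaling}
  m(\lambda)=m_h(\lambda)=\HF K(h\lambda).
\end{equation}
It satisfies \eqref{eqn:S} for $h\leqslant1$, since then $\rho^2+|h\lambda|^2\geqslant h^2|s|^2$; larger bandwidths are treated in Remark \ref{rem:large}.
Kernels in \cite{Asta} are also unimodal and of integral one, which we do not require.

\begin{eg}
  The flat-top kernel given by $\HF K(\lambda)=\min(1,e^{\rho^{-2}-|\lambda|^2})$ is $(2,1)$-smooth.
  Under \eqref{eqn:scaling}, $m_h=1$ wherever $\rho h|s|\leqslant1$, and $|m_h-1|\leqslant1$ elsewhere.
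  So \eqref{eqn:O} holds with $A=1$ for all $\alpha$ and $h$.
\end{eg}

\begin{eg}
  \label{eg:heat}
  The function $m_h=e^{-(h|s|)^\beta}$ satisfies \eqref{eqn:S} with $C_3=\gamma=1$.
  Since $1-m_h\leqslant\min(1,(h|s|)^\beta)$, it satisfies \eqref{eqn:O} for all $\alpha\leqslant\beta$, with $A=\rho^{-\alpha}\leqslant\max(1,\rho^{-\beta})$.
\end{eg}

\subsection{Main theorem}

\begin{thm}
  \label{thm:upper}
  Let $\alpha,Q,h>0$ and let $m_h$ satisfy \eqref{eqn:S} and \eqref{eqn:O}.
  Suppose that either
  \begin{itemize}
    \item[(a)] $m=m_h$ and $T\geqslant\max(\rho,1/h)$, or
    \item[(b)] $m=m_h\mathbf{1}_{\{|s|\leqslant T\}}$ and $T>0$ is arbitrary.
  \end{itemize}
  Then for every $n\geqslant1$ and every density $f\in\mathcal{F}_\alpha(Q)$,
  \[
    \E\|\hat f-f\|^2\leqslant A^2Q\rho^{2\alpha}h^{2\alpha}+QT^{-2\alpha}+K_2n^{-1}e^{-2(h\rho)^\beta/\gamma}T^d,
  \]
  where $K_2=C_3^2C_{\X}\int_0^\infty e^{-t}(1+\gamma t/2)^{d/\beta}dt$ is independent of $\alpha,Q,n,h,T$ and $f$.
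\end{thm}

\begin{cor}
  \label{cor:rate}
  Let $h=n^{-1/(2\alpha+d)}/\max(1,\rho)$ and $T=1/h$.
  In both cases of Theorem \ref{thm:upper},
  \[
    \E\|\hat f-f\|^2\leqslant\bigl((A^2+1)Q+K_2\max(1,\rho)^d\bigr)\,n^{-2\alpha/(2\alpha+d)}.
  \]
\end{cor}

Case (b) covers the estimator of \cite{Asta-early}, whose assumptions (D.4) and (D.5) imply \eqref{eqn:S} and \eqref{eqn:O}.
The cutoff there is $|\lambda|\leqslant T$, that is, $|s|\leqslant(T^2+\rho^2)^{1/2}$.
We thus recover \cite[Theorem 3.1]{Asta-early} for $T$ bounded away from zero, which the proof given there also tacitly assumes.

Case (a) covers the estimator of \cite{Asta}.
The two hypotheses that we have added cannot be avoided.

\begin{prop}
  \label{prop:necessary}
  Let $m$ be given by \eqref{eqn:scaling} for a $(\beta,\gamma)$-smooth kernel $K$ and $0<h\leqslant1$.
  Fix $\alpha,C_1,K_1,K_2>0$.
  Call $T$ \emph{admissible} if \eqref{eqn:main} holds for all $n$, all $Q$ and all densities $f\in\mathcal{F}_\alpha(Q)$.
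  \begin{itemize}
    \item[(i)] Every admissible $T$ is at least $\kappa/h$, where $\kappa>0$ depends only on $\X$, $K$ and $K_2$.
    \item[(ii)] If there are arbitrarily large admissible $T$, then \eqref{eqn:O} holds with $A=2\sqrt{C_1}$.
  \end{itemize}
\end{prop}

Conversely, assume \eqref{eqn:O} and fix any $\kappa>0$.
Applying case (a) with a large fixed multiple of $T$ gives \eqref{eqn:main} for all $h\leqslant1$ and $T\geqslant\kappa/h$, with a larger $K_2$.
So the necessary and the sufficient conditions agree up to the values of the constants.

\section{Implementation}
We illustrate the bound on $\HH$.
The first formula of \cite[\S3]{Asta} uses $m_h=e^{-h^2|s|^2}$, the transform of the heat kernel $p_t$ at time $t=h^2$.
This differs from rescaling $p_1$ by \eqref{eqn:scaling}, which gives $m_h\leqslant e^{-1/4}$ and so violates \eqref{eqn:O} as $h\to0$.
By (F1) and the classical formula for $p_t$ (see \cite[\S4.2]{HKKM}), the estimator is
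\[
  \hat f(z)=\frac1n\sum_{j=1}^np_{h^2}(\dist(z,X_j)),\qquad
  p_t(r)=\frac{\sqrt2\,e^{-t/4}}{(4\pi t)^{3/2}}\int_r^\infty\frac{y\,e^{-y^2/(4t)}}{\sqrt{\cosh y-\cosh r}}\,dy .
\]
Examples \ref{eg:H2} and \ref{eg:heat} give $K_2=24/\pi$ and $A=\rho^{-\alpha}$.
For $\alpha\leqslant2$ and $h\leqslant2$, case (a) with $T=1/h$ reads
\[
  \E\|\hat f-f\|^2\leqslant2Qh^{2\alpha}+\frac{24\,e^{-h^2/2}}{\pi nh^2}.
\]

\section{Proofs}\label{sec:proofs}

\subsection{The upper bound}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
Because $\A$ normalizes $\N$, we have $a(gx)=a(go)+a(x)$ for $g\in\N\A$.
This group acts transitively by isometries, so the differential of $a$ has the same norm at every point.
At $o$ the differential is the orthogonal projection onto the tangent space of $\A o$, which has norm one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ball}]
We may assume $R\geqslant\rho$, as otherwise the domain of integration is empty.
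Let $U$ be the ball of radius $1/(2R)$ about $x$.
Let $y\in U$ and $|s|\leqslant R$.
Lemma \ref{lem:lip}, applied to $k^{-1}x$ and $k^{-1}y$, shows that $e_y/e_x=e^z$ with $|z|\leqslant1/2$.
Hence $\operatorname{Re}(e_y/e_x)\geqslant e^{-1/2}\cos(1/2)>1/2$.
Integrating over $y\in U$ gives
\[
  |\HF\mathbf{1}_U|\geqslant\tfrac12\vol(U)\,|e_x|\qquad\text{for }|s|\leqslant R .
\]
By \eqref{eqn:plancherel},
\[
  \int_{|s|\leqslant R}|e_x|^2\,d\tau\leqslant\frac{4\|\mathbf{1}_U\|^2}{\vol(U)^2}=\frac{4}{\vol(U)}\leqslant C_{\X}R^d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $d\mu=\E|e_{X_1}|^2\,d\tau$.
Averaging Lemma \ref{lem:ball} against $f$ gives
\begin{equation}
  \label{eqn:mu}
  \mu\{|s|\leqslant R\}\leqslant C_{\X}R^d\qquad(R>0).
\end{equation}
In particular $\E|e_{X_1}|^2<\infty$ almost everywhere.
Also $\E e_{X_1}=\HF f$ almost everywhere: restrict $f$ to growing balls in \eqref{eqn:transform}, and the transforms converge to $\E e_{X_1}$ by dominated convergence and to $\HF f$ in $L_2(\tau)$.

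Now $\hat f-f=\HF^{-1}[m\hat\phi-\HF f]$ and $\HF^{-1}$ has norm one.
Splitting into variance and squared bias at each frequency, we get
\begin{equation}
  \label{eqn:split}
  \E\|\hat f-f\|^2\leqslant\int\E|m\hat\phi-\HF f|^2\,d\tau\leqslant\frac1n\int|m|^2\,d\mu+\int|m-1|^2|\HF f|^2\,d\tau .
\end{equation}
The bounds below show that the right side is finite, so that $m\hat\phi\in L_2(\tau)$ and $\hat f$ is defined almost surely.

\emph{Variance.}
By \eqref{eqn:S}, $|m|^2\leqslant L:=C_3^2e^{-2(h\rho)^\beta/\gamma}$.
For $t>0$,
\[
  |m|^2>Le^{-t}\quad\Longrightarrow\quad|s|^\beta\leqslant T^\beta(1+\gamma t/2).
\]
In case (a) this is because \eqref{eqn:S} forces $|s|^\beta<\rho^\beta+h^{-\beta}\gamma t/2$.
In case (b) it is because $m$ vanishes for $|s|>T$.
Integrating over level sets and using \eqref{eqn:mu},
\begin{align*}
  \int|m|^2\,d\mu&=\int_0^\infty Le^{-t}\,\mu\{|m|^2>Le^{-t}\}\,dt\\
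  &\leqslant LC_{\X}T^d\int_0^\infty e^{-t}(1+\gamma t/2)^{d/\beta}\,dt
  =K_2e^{-2(h\rho)^\beta/\gamma}T^d .
\end{align*}

\emph{Squared bias.}
At each frequency, either $m=m_h$, or else $m=0$ and $|s|>T$.
With \eqref{eqn:O} this gives $|m-1|^2\leqslant(A^2\rho^{2\alpha}h^{2\alpha}+T^{-2\alpha})|s|^{2\alpha}$.
The last integral in \eqref{eqn:split} is therefore at most $(A^2\rho^{2\alpha}h^{2\alpha}+T^{-2\alpha})Q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
We have $T=1/h\geqslant\rho$, so the theorem applies.
Both $\rho h$ and $1/T$ are at most $n^{-1/(2\alpha+d)}$, and $T^d/n=\max(1,\rho)^dn^{-2\alpha/(2\alpha+d)}$.
\end{proof}

\subsection{Necessity of the hypotheses}
Nothing here is needed for the upper bound.

\begin{proof}[Proof of Proposition \ref{prop:necessary}]
(i) The function $m_h$ is Weyl-invariant by (F1).
It lies in $L_2(\tau)$ by \eqref{eqn:S} and Lemma \ref{lem:ball} at $x=o$, where $e_o=1$.
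Take $n=1$.
By (F1), $\hat f$ is a translate of $\HF^{-1}m_h$, so for every sample
\begin{equation}
  \label{eqn:single}
  \|\hat f-f\|\geqslant\Bigl(\int|m_h|^2\,d\tau\Bigr)^{1/2}-\|f\| .
\end{equation}
Let $f=e^{t\Delta}f_0$ for a fixed density $f_0\in L_2(\X)$, and let $Q=\|\Delta^{\alpha/2}f\|^2$.
By (F3), $f$ is a density, and $\|f\|$ and $Q$ tend to $0$ as $t\to\infty$.
Hence an admissible $T$ satisfies
\begin{equation}
  \label{eqn:forced}
  \int|m_h|^2\,d\tau\leqslant K_2e^{-2(h\rho)^\beta/\gamma}T^d\leqslant K_2T^d .
\end{equation}

It remains to bound the left side below by a multiple of $h^{-d}$.
Fix a smooth function $\chi\not\equiv0$ supported in the unit ball of $\R^d$, and put $u(y)=\chi(y/h)$ in normal coordinates at $o$.
With constants independent of $h\leqslant1$,
\[
  \|u\|^2\asymp h^d,\qquad
  \int|s|^2|\HF u|^2\,d\tau=\|\nabla u\|^2\lesssim h^{d-2},\qquad
  |\HF u|\leqslant e^{\rho}\int_{\X}|u|\,dx\lesssim h^d,
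\]
the last by Lemma \ref{lem:lip}.
By the first two estimates and Markov's inequality, there is a constant $D$ such that the set $S=\{|s|\leqslant D/h\}$ carries at least half of $\int|\HF u|^2d\tau$.
The third estimate then gives $h^d\lesssim h^{2d}\tau(S)$.
On $S$ we have $|h\lambda|\leqslant D$, and so $|m_h|\geqslant C_2e^{-(\rho^2+D^2)^{\beta/2}/\gamma}$.
Thus $\int|m_h|^2d\tau\gtrsim h^{-d}$, and (i) follows from \eqref{eqn:forced}.
By \eqref{eqn:single}, this also shows that for $n=1$ and any fixed $f$ the risk tends to infinity as $h\to0$.

(ii) Let $P=\HF^{-1}(m_h-1)\HF$, so that $\E\hat f-f=Pf$, and let $\delta=\sqrt{C_1}(\rho h)^\alpha$.
By Jensen's inequality, $\|Pf\|^2$ is at most the risk.
Letting $n\to\infty$ and then $T\to\infty$ in \eqref{eqn:main} gives
\begin{equation}
  \label{eqn:bias}
  \|Pf\|\leqslant\delta\,\|\Delta^{\alpha/2}f\|
\end{equation}
for densities $f\in L_2(\X)$, and by homogeneity for all non-negative $f\in L_1\cap L_2$.

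To remove the sign restriction we use the positivity of Bessel potentials, as is usual in potential theory.
For $\varepsilon>0$, the operator
\[
  J=\frac{1}{\Gamma(\alpha/2)}\int_0^\infty t^{\alpha/2-1}e^{-\varepsilon t}e^{t\Delta}\,dt
\]
multiplies transforms by $(\varepsilon+|s|^2)^{-\alpha/2}$.
By (F3) it preserves the non-negative functions in $L_1\cap L_2$.
For such a function $u$, \eqref{eqn:bias} gives $\|PJu\|\leqslant\delta\|u\|$.
Any $u\in L_1\cap L_2$ can be written as $u_1-u_2+iu_3-iu_4$ with non-negative $u_j\in L_1\cap L_2$ and $\sum_j\|u_j\|^2=\|u\|^2$.
So $PJ$ has norm at most $2\delta$.
By (F2), $|m_h-1|\leqslant2\delta(\varepsilon+|s|^2)^{\alpha/2}$ almost everywhere.
Let $\varepsilon\to0$ along a sequence.
\end{proof}

\begin{rem}
  \label{rem:large}
  For $h>1$, the scaling \eqref{eqn:scaling} gives $|m_h|\leqslant C_3e^{-|s|^\beta/\gamma}$, so the variance bound for $h=1$ applies.
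  Case (a) therefore holds for this scaling on any bounded range of bandwidths, with a larger $K_2$.
  In general it cannot hold as $h\to\infty$.
  Indeed, the derivation of \eqref{eqn:forced} is valid for every $h$.
  On $\HH$, where $d\tau$ is proportional to $\lambda\tanh(\pi\lambda)\,d\lambda\,db$ \cite[\S2.1]{HKKM}, the left side of \eqref{eqn:forced} is at least a multiple of $\tau\{|\lambda|\leqslant1/h\}\asymp h^{-3}$.
  For fixed $T$, the middle term decays faster than any power of $h$.
\end{rem}

\section{Conclusion}
The risk bound for the KDE on a symmetric space of non-compact type follows from the Plancherel identity, the Lipschitz property of the Iwasawa coordinate, and the volume of small balls.
The exponent $\dim\X$ enters only through that volume, which explains why the rate is the Euclidean one even though large balls grow exponentially.
For the estimator without a cutoff, the bound needs a kernel of order $\alpha$ and a parameter $T$ at least of the order of $1/h$, and at bounded bandwidths these two conditions suffice.

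\begin{thebibliography}{99}

\bibitem{Asta-early}
D.~M. Asta.
Kernel density estimation on symmetric spaces.
Earlier version of \cite{Asta}, arXiv:1411.4040, first posted 2014.

\bibitem{Asta}
D.~M. Asta.
Kernel density estimation on symmetric spaces of non-compact type.
\emph{J. Multivariate Anal.} 181:104676, 2021.

\bibitem{Asta-lower}
D.~M. Asta.
Lower bounds for kernel density estimation on symmetric spaces.
arXiv:2403.10480, 2024.

\bibitem{CGKPP}
G.~Cleanthous, A.~G. Georgiadis, G.~Kerkyacharian, P.~Petrushev and D.~Picard.
Kernel and wavelet density estimators on manifolds and more general metric spaces.
\emph{Bernoulli} 26, 2020. arXiv:1805.04682.

\bibitem{Grigoryan}
A.~Grigor'yan.
\emph{Heat Kernel and Analysis on Manifolds}.
American Mathematical Society and International Press, 2009.

\bibitem{Helgason-GGA}
S.~Helgason.
\emph{Groups and Geometric Analysis}.
Academic Press, 1984.

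\bibitem{Helgason}
S.~Helgason.
\emph{Geometric Analysis on Symmetric Spaces}, 2nd edition.
American Mathematical Society, 2008.

\bibitem{Hendriks}
H.~Hendriks.
Nonparametric estimation of a probability density on a Riemannian manifold using Fourier expansions.
\emph{Ann. Statist.} 18:832--849, 1990.

\bibitem{HKKM}
S.~F. Huckemann, P.~T. Kim, J.-Y. Koo and A.~Munk.
M\"obius deconvolution on the hyperbolic plane with application to impedance density estimation.
\emph{Ann. Statist.} 38:2465--2498, 2010.

\bibitem{JL}
C.~Judge and R.~Lyons.
Upper bounds for the spectral function on homogeneous spaces via volume growth.
\emph{Rev. Mat. Iberoam.} 35, 2019. arXiv:1704.01108.

\bibitem{LS}
B.~M. Levitan and I.~S. Sargsjan.
\emph{Introduction to Spectral Theory: Selfadjoint Ordinary Differential Operators}.
American Mathematical Society, 1975.

\bibitem{Tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
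Springer, 2009.

\bibitem{WL}
G.~S. Watson and M.~R. Leadbetter.
On the estimation of the probability density, I.
\emph{Ann. Math. Statist.} 34:480--491, 1963.

\end{thebibliography}

\end{document}
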